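# A Single Convex Set for the Generalized Lattice Point Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized lattice point problem, the solution of a linear program must lie on a face of codimension $q$ of a polytope $Q$. Glover and Klingman obtain convexity cuts for this problem from a convex set that changes with the tableau. We ask how large a linear matrix inequality is needed to describe one set that serves at every tableau, as the sphere does in 0-1 programming. If $Q$ is bounded with $m$ facets and $q\ge2$, order $\binom{m-\lceil q/2\rceil}{\lfloor q/2\rfloor}$ suffices, however degenerate $Q$ may be. Examples of dimension $2q$ show that the exponent is best possible: for $m>2q$ the worst case is within a factor $3^q$ of $(m/q)^{\lfloor q/2\rfloor}$. If one auxiliary variable is allowed, order $m-q+2$ always suffices.

## 1. Introduction

A convexity cut, in the sense of Tuy [20], Young [22], Balas [3] and Glover [6], comes from a convex set whose interior contains the current basic solution and no feasible point. In 0-1 programming this set can be chosen once and for all. The sphere through the vertices of the cube will do [3], and so will the circumscribed octahedron [4].

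For the generalized lattice point (GLP) problem, Glover and Klingman [7] examine several fixed candidates and find that each fails. They therefore use a set that depends on which constraints are active. It is natural to ask whether the GLP problem has a counterpart of the sphere, and how complicated it must be. We measure this by the order of a linear matrix inequality defining the set. Such inequalities include both spheres and polyhedra, and each cut coefficient is then an eigenvalue.

The closest earlier results concern Renegar's derivative cones [15], which Sanyal [17] and Brändén [5] represented by matrix inequalities in the polyhedral case. These cones detect the *number* of active constraints, so they supply a fixed set when $Q$ is nondegenerate. Under degeneracy one must detect the *rank* of the active constraints. The obvious way is to use one hyperplane for each admissible face, and there can be about $m^q$ of these for fixed $q$.

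We show that the true worst-case exponent is $\lfloor q/2\rfloor$. The construction, in Section 5, rests on the hard Lefschetz theorem for spheres. The lower bound, in Section 6, is elementary and applies to every matrix inequality in the original variables. Section 7 shows that the growth is due to degeneracy, and that it disappears when a perturbation parameter is admitted as an extra variable.

## 2. Problem Statement

Let $Q=\{x\in\mathbb R^n: Dx\le d\}$ be bounded and $n$-dimensional, with one inequality for each of its $m$ facets. Put $u=d-Dx$. For $x\in Q$ let
$$Z(x)=\{i:u_i=0\},$$
and let the *rank* of $x$ be the rank of the rows of $D$ indexed by $Z(x)$. This is the codimension of the smallest face containing $x$. Given $1\le q\le n$, let $Q^*$ consist of the points of $Q$ of rank at least $q$. The GLP problem is to minimize a linear function over $P\cap Q^*$, where $P$ is a second polyhedron.

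Call a convex set $R$ *universal* if
$$Q\cap\operatorname{int}R=Q\setminus Q^*.$$
Such a set gives a convexity cut at every basic solution in $Q\setminus Q^*$, whatever $P$ and the objective may be, and whatever cuts have already been added.

A *pencil of order* $N$ is an affine map $H$ from $\mathbb R^n$ to the real symmetric $N\times N$ matrices. We write $N(Q,q)$ for the least order of a pencil such that $\{x:H(x)\succeq0\}$ is universal. Throughout,
$$k=\lfloor q/2\rfloor .$$

## 3. Matrix Representation of a Universal Set

Say that a pencil *detects* $Q^*$ if it is positive semidefinite on $Q$, singular on $Q^*$, and nonsingular on $Q\setminus Q^*$. The following reduction is standard (compare [14]).

**Lemma 1.** $N(Q,q)$ is the least order of a pencil that detects $Q^*$.

**Proof.** Let $R=\{x:H(x)\succeq0\}$. If $H(e)\succ0$ for some $e$, then $\operatorname{int}R=\{x:H(x)\succ0\}$, because every interior point is a convex combination of a point of $R$ and $e$, with positive weight on $e$. So a detecting pencil gives a universal set.

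Conversely, let $R$ be universal and take $e\in\operatorname{int}Q$. For any $x$ and small $\varepsilon>0$, the matrices $H(e\pm\varepsilon(x-e))$ are semidefinite with average $H(e)$. Both therefore annihilate $\ker H(e)$, and so does $H(x)$. Restricting $H$ to the orthogonal complement of this kernel leaves $R$ unchanged and makes $H(e)$ definite. The restricted pencil detects $Q^*$. ∎

We shall usually specify a pencil as a quadratic form on a vector space, whose dimension is then the order.

## 4. Stresses: Preliminaries

Let $\Delta$ be a simplicial complex with vertices among $1,\dots,m$. Write $\Delta[Z]$ for the subcomplex induced on $Z$. The face ring $\mathbb R[\Delta]$ is $\mathbb R[y_1,\dots,y_m]$ modulo the monomials whose support is not in $\Delta$. If $\dim\Delta=\delta-1$, its Hilbert series is written $\sum_i h_i(\Delta)z^i/(1-z)^\delta$.

Fix linear forms $\theta_1,\dots,\theta_{2k}$ in the $y_i$, with coefficients algebraically independent over $\mathbb Q$. The space of *stresses* of $\Delta$, in the sense of Lee [11], is
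$$W(\Delta)=\text{the dual of the degree }k\text{ part of }\mathbb R[\Delta]/(\theta_1,\dots,\theta_{2k}).$$
We record a stress $w$ by its values $w_\alpha$ on the monomials $y^\alpha$ of degree $k$. A stress of a subcomplex is then a stress of $\Delta$, and
$$W(\Delta[Z])=\{w\in W(\Delta): w_\alpha=0\text{ unless }\operatorname{supp}\alpha\subseteq Z\}.\tag{1}$$
For $m>2k$, the polynomial ring modulo the $\theta$'s is a polynomial ring in $m-2k$ variables. Hence
$$\dim W(\Delta)\le\binom{m-k-1}{k}.\tag{2}$$

We use four known facts. In the first three, $\dim\Delta=\delta-1$ with $\delta<2k$, and $A=\mathbb R[\Delta]/(\theta_1,\dots,\theta_\delta)$.

**(F1)** Balls and spheres are Cohen–Macaulay. So is the union of two Cohen–Macaulay complexes of dimension $\delta-1$ that meet in one of dimension $\delta-2$. If $\Delta$ is Cohen–Macaulay, then $\theta_1,\dots,\theta_\delta$ is a regular sequence and $\dim A_i=h_i(\Delta)$. (See [19].)

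**(F2)** *Hard Lefschetz theorem* [1, 12, 10].¹ If $\Delta$ is a sphere and $\omega=\theta_{\delta+1}$, then multiplication by $\omega^{\delta-2i}$ is a bijection $A_i\to A_{\delta-i}$ for $i\le\delta/2$. In particular $h_i=h_{\delta-i}$.

**(F3)** Suppose a sphere $\Delta$ has an induced subcomplex with nonzero reduced real homology in dimension $j-1$. Then for some $i$ the Koszul complex
$$\textstyle\bigwedge^{i+1}A_1\otimes A_{j-1}\xrightarrow{\ \partial\ }\bigwedge^{i}A_1\otimes A_j\xrightarrow{\ \partial\ }\bigwedge^{i-1}A_1\otimes A_{j+1}$$
is not exact in the middle. This is Hochster's formula [19], together with the invariance of graded Betti numbers under division by a regular sequence of linear forms.

**(F4)** The facets of a polytope that contain a given nonempty proper face form a piecewise linear (PL) ball, since they are a proper initial segment of a shelling [23, Ch. 8]. The closure of the complement of a full-dimensional PL ball in a PL sphere is a PL ball with the same boundary [16, Ch. 3].

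## 5. Determining a Universal Set

**Theorem 1.** If $2\le q\le n$, then
$$N(Q,q)\le\binom{m-\lceil q/2\rceil}{\lfloor q/2\rfloor}.$$
The pencil may be taken in the form $\sum_i u_iH_i$ with every $H_i\succeq0$.

The main case is $q=2k+1$, which we assume until the end of the proof. Label the vertices of the polar polytope of $Q$ by $1,\dots,m$. If $x$ has rank $j$, then $Z(x)$ is the vertex set of a face of the polar of dimension $j-1$. We must therefore distinguish faces of dimension at least $2k$ from smaller ones.

Triangulate the boundary complex of the polar without new vertices, for instance by pulling. Let $\Gamma$ consist of those simplices that lie in faces of dimension at most $2k-2$. If a proper face $F$ has vertex set $Z$, then $\Gamma[Z]$ triangulates the $(2k-2)$-skeleton of $F$. The theorem rests on the following lemma.²

**Lemma 2.** $W(\Gamma[Z])\ne0$ if and only if $\dim F\ge2k$.

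**Proof.** Stresses pass from a subcomplex to the whole complex, so it suffices to treat dimensions $2k-1$ and $2k$.

If $\dim F=2k-1$, then $\Gamma[Z]$ is a sphere with $\delta=2k-1$. By (F2), $\theta_{2k}$ maps $A_{k-1}$ onto $A_k$. Hence $W(\Gamma[Z])=0$.

Now let $\dim F=2k$. If $k=1$, a stress is a solution of two homogeneous equations in $|Z|\ge3$ unknowns, so a nonzero one exists. For $k\ge2$ we find a stress on a subcomplex made of three balls with a common boundary.

*Step 1: the three balls.* Choose a face $X$ of $F$ of dimension $k-1$, and a facet $G$ of $F$ containing $X$. Let $B_1$ be the union of the facets of $G$ that contain $X$, and $B_2$ the union of the other facets of $G$. By (F4) these are $(2k-2)$-balls meeting in their common boundary $\Sigma$, a sphere of dimension $2k-3$. A proper face of $G$ is the intersection of the facets containing it. So $B_2$ is the union of all faces of $G$ that do not contain $X$.

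Let $U$ be the union of the facets of $F$ that contain $X$. It is a ball, and $\partial U$ is its intersection with the union of the other facets of $F$. Each facet of $G$ in $B_2$ lies in one of those other facets, so $B_2\subset\partial U$. By (F4), the closure $B_3$ of $\partial U\setminus B_2$ is a ball meeting $B_2$ in the common boundary $\Sigma$.

A point of $G\cap\partial U$ lies in a face of $G$ that does not contain $X$, and hence in $B_2$. Therefore $B_1\cap B_3=\Sigma$ as well.

All these sets are unions of faces of $F$ of dimension at most $2k-2$, so we regard them as subcomplexes of $\Gamma[Z]$. Each $S_{ab}=B_a\cup B_b$ with $a<b$ is a sphere. By (F1), $\Theta=S_{12}\cup B_3$ is Cohen–Macaulay.

*Step 2: $h_{k-1}(\Sigma)>h_{k-2}(\Sigma)$.* We have $X\subset B_1$ and $X\cap B_2=\partial X$. So the subcomplex of $\Sigma$ induced on the vertices of $X$ triangulates $\partial X$, a $(k-2)$-sphere. Thus (F3) applies to $\Sigma$ with $j=k-1$.

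For $\Sigma$ we have $\delta=2k-2$, and by (F2) the composite
$$A_{k-2}\xrightarrow{\ \omega\ }A_{k-1}\xrightarrow{\ \omega\ }A_k$$
is bijective. If the asserted inequality failed, both maps would be bijective. Any Koszul cycle with coefficients in $A_{k-1}$ could then be written $\omega\gamma$, with $\gamma$ having coefficients in $A_{k-2}$. From $\omega\,\partial\gamma=0$ and injectivity on $A_{k-1}$ we would get $\partial\gamma=0$. Hence $\omega\gamma=\partial(\omega\wedge\gamma)$ would be a boundary, contrary to (F3).

*Step 3: a dimension count.* Counting monomials according to their supports gives
$$2\operatorname{Hilb}\Theta=\operatorname{Hilb}S_{12}+\operatorname{Hilb}S_{13}+\operatorname{Hilb}S_{23}-\operatorname{Hilb}\Sigma .$$
Multiply by $(1-z)^{2k}$ and take the coefficient of $z^k$. Each $S_{ab}$ contributes $h_k-h_{k-1}=0$. The last term contributes $-(h_k-2h_{k-1}+h_{k-2})(\Sigma)$, where $h_k(\Sigma)=h_{k-2}(\Sigma)$. Consequently
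$$h_k(\Theta)-h_{k-1}(\Theta)=h_{k-1}(\Sigma)-h_{k-2}(\Sigma)>0 .$$
By (F1), in the ring $A$ belonging to $\Theta$ the form $\theta_{2k}$ cannot map $A_{k-1}$ onto $A_k$. So $0\ne W(\Theta)\subseteq W(\Gamma[Z])$. ∎

The lemma turns a lower bound on rank into the existence of a nonzero solution of a linear system. A singular matrix can express a condition of this kind.

**Proof of Theorem 1.** On $W(\Gamma)$ define the quadratic form
$$H(x)[w]=\sum_\alpha\Big(\sum_i\alpha_iu_i\Big)w_\alpha^2 .\tag{3}$$
It has the form $\sum u_iH_i$ with $H_i\succeq0$. For $x\in Q$, the coefficient of $w_\alpha^2$ vanishes exactly when $\operatorname{supp}\alpha\subseteq Z(x)$. By (1), the kernel of $H(x)$ is $W(\Gamma[Z(x)])$. By Lemma 2, this is nonzero exactly when $x$ has rank at least $2k+1$. Thus $H$ detects $Q^*$, and (2) bounds its order.

If $q=2k$, form a pyramid over $Q$. It has $m+1$ facets, and the rank of each point of the base rises by one. Take the pencil (3) for the pyramid and the value $q+1$, and restrict it to the hyperplane of the base. The result detects $Q^*$ and has order at most $\binom{m-k}{k}$. ∎

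## 6. Polytopes That Require a Large Order

For $p\ge1$ and $r\ge2$, let $C$ be the cone in the variables $s,a_1,b_1,\dots,a_p,b_p$ defined by
$$s\ge0,\qquad \ell_{ij}=b_i-2ja_i+j^2s\ge0\qquad(1\le i\le p,\ 1\le j\le r).$$
It is pointed and full-dimensional. Let $Q_{p,r}$ be its section by the hyperplane on which the defining forms sum to 1. We assign to each nonzero point of $C$ the rank of its multiple in $Q_{p,r}$. This is the rank of the defining forms that vanish there.

Two kinds of points will be needed.

* **(i)** Take $s=1$ and $(a_i,b_i)=(j_i,j_i^2)$, with $j_i\in\{1,\dots,r\}$. Then $\ell_{ij}=(j-j_i)^2$. Exactly the forms $\ell_{i,j_i}$ vanish, and the rank is $p$.
* **(ii)** For a proper subset $I$ of $\{1,\dots,p\}$, let $z_I$ have $b_i=1$ for $i\notin I$ and all other coordinates zero. Exactly $s$ and the $\ell_{ij}$ with $i\in I$ vanish, and the rank is $2|I|+1$.

The point $z_\emptyset$, and the points (i) with all but one $b_i$ increased, show that no inequality is redundant. So $Q_{p,r}$ has dimension $2p$ and $pr+1$ facets.

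**Theorem 2.** Let $q,r\ge2$, and let $Y$ be a binomial variable with $q$ trials and success probability $1/r$. Then
$$N(Q_{q,r},q)\ \ge\ \frac1{\Pr(Y\ge k)}\ \ge\ \frac{r^k}{\binom qk}.$$

A detecting pencil extends to a linear map $H$ on the space of $C$, semidefinite on $C$. For a subspace $L$, put
$$K(L)=\bigcap_{z\in L}\ker H(z),\qquad \kappa(L)=\dim K(L).$$
For $z\in C$, let $M_z$ be the subspace on which all the defining forms active at $z$ vanish. If $z'\in M_z$, then $z\pm\varepsilon z'\in C$ for small $\varepsilon$. As in Lemma 1, it follows that
$$K(M_z)=\ker H(z).\tag{4}$$
These remarks and the next lemma hold for the cone over any polytope.

**Lemma 3.** Let $M=L+M_z$ with $z\in C$, and let $L_1,\dots,L_r$ be distinct hyperplanes of $M$ containing $L$. Then
$$\sum_{j=1}^r\big(\kappa(L_j)-\kappa(M)\big)\le\kappa(L)-\kappa(M).$$

**Proof.** Choose a complement $V$ of $K(M)$ in $K(L)$. For $z'\in M$, let $f(z')$ be the determinant of the quadratic form $H(z')$ restricted to $V$. By (4), a null vector of this form at $z$ lies in $K(L)\cap K(M_z)=K(M)$, and so is zero. Thus $f$ is a nonzero homogeneous polynomial on $M$ of degree $\kappa(L)-\kappa(M)$.

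Since $K(M)\subseteq K(L_j)\subseteq K(L)$, the space $V\cap K(L_j)$ has dimension $\mu_j=\kappa(L_j)-\kappa(M)$. Extend a basis of it to a basis of $V$. In this basis, $\mu_j$ rows of the matrix vanish on $L_j$. Hence $f$ is divisible by the $\mu_j$-th power of the linear form defining $L_j$. These linear forms are pairwise nonproportional, so $\sum\mu_j\le\deg f$. ∎

The hyperplanes $L_j$ need not be spanned by faces of $C$, and we shall make use of this freedom.

**Proof of Theorem 2.** Let $H$ be a detecting pencil of order $N$. Inside the hyperplane $s=0$, consider subspaces $E_1\oplus\dots\oplus E_q$, where $E_i$ is a subspace of the $(a_i,b_i)$-plane.

First let each $E_i$ be a line $b_i=2j_ia_i$, with the $j_i$ independent and uniform in $\{1,\dots,r\}$. The sum is contained in $M_z$ for a point $z$ of type (i). That point has rank $q$, so $\kappa\ge1$ by (4).

Next fix all summands except the $i$-th. Let $L$, $L_j$ and $M$ be the sums obtained by taking $E_i$ to be zero, the $j$-th line, and the whole plane, respectively. The plane equals $M_{z_I}$, where $I$ omits only $i$. So Lemma 3 applies and gives
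$$\frac1r\sum_j\kappa(L_j)\ \le\ \frac1r\,\kappa(L)+\Big(1-\frac1r\Big)\kappa(M).$$
Thus the expectation of $\kappa$ does not decrease when the $i$-th random line is replaced by a random subspace that is zero with probability $1/r$ and the whole plane otherwise.

Make this replacement independently for $i=1,\dots,q$, and let $I$ be the set of indices receiving zero. Then $|I|$ is distributed as $Y$. If $|I|<k$, the resulting subspace is $M_{z_I}$, and $z_I$ has rank at most $2k-1<q$. In that case $\kappa=0$ by (4). In every case $\kappa\le N$. Hence
$$1\le N\Pr(Y\ge k)\le N\binom qk r^{-k}.\qquad∎$$

**Corollary.** Let $q\ge2$ and $m>2q$. Let $N(m,q)$ be the largest value of $N(Q,q)$ over polytopes of dimension at least $q$ with at most $m$ facets. Then
$$3^{-q}\,(m/q)^{\lfloor q/2\rfloor}\ \le\ N(m,q)\ \le\ 3^{q}\,(m/q)^{\lfloor q/2\rfloor}.$$

**Proof.** Since $q/3\le k\le q/2$, we have $\binom mk\le(em/k)^k\le(3e)^{q/2}(m/q)^k$. This gives the upper bound. For the lower bound take $r=\lfloor(m-1)/q\rfloor\ge2m/(3q)$ and use $\binom qk\le2^q$. ∎

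### The extreme point case

Theorem 2 uses $n=2q$. We do not know whether a comparable lower bound holds for arbitrary pencils when $q=n$. It does hold for pencils of the kind constructed in Theorem 1.³

**Proposition.** Let $Q=Q_{p,r}$ with $r$ even, and let $q=n=2p$. Every detecting pencil of the form $\sum u_iH_i$ with $H_i\succeq0$ has order at least $(r/2)^p=((m-1)/n)^{n/2}$.

**Proof.** Index the matrices by the defining forms. For a set $Z$ of forms, let $J(Z)$ be the common kernel of the $H_\ell$ with $\ell\notin Z$.

Divide the $i$-th group of forms into the pairs $\{\ell_{ij},\ell_{i,j+1}\}$ with $j$ odd. One pair from each group makes up the active set of an extreme point, given up to scale by $s=1$ and $(a_i,b_i)=(j_i+\frac12,\ j_i(j_i+1))$. For each of these $(r/2)^p$ sets, $J\ne0$.

If $Z$ contains no form of group $i$, the spaces $J(Z\cup\pi)$, with $\pi$ a pair of that group, are independent. To see this, suppose $\sum_\pi\xi_\pi=0$ with $\xi_\pi\in J(Z\cup\pi)$. For $\ell\in\pi$, the matrix $H_\ell$ annihilates all the other terms, and hence $\xi_\pi$. So $\xi_\pi$ is annihilated by all the matrices of group $i$, and therefore by $H(z_I)$, where $I$ omits only $i$. This point has rank $n-1$, so $\xi_\pi=0$.

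It follows that $\dim J(Z\cup\text{group }i)\ge\sum_\pi\dim J(Z\cup\pi)$. Start from the set of all $\ell_{ij}$ and apply this to each group in turn. ∎

## 7. Special Structures and an Auxiliary Variable

Following [7], the problem has the *counting property* if $Q^*$ is the set of points of $Q$ at which at least $q$ slacks vanish. In that case
$$N(Q,q)\le m-q+1.$$
Indeed, take a subspace $W\subseteq\mathbb R^m$ of dimension $m-q+1$ in general position. It contains a nonzero vector supported on $Z$ exactly when $|Z|\ge q$. So the form $\sum u_iw_i^2$ on $W$ detects $Q^*$. This is the familiar pencil of a uniform matroid (see [17]).

Equality holds for a simplex. Apply Lemma 3 with $L=0$, with $z$ of rank $q-1$, and with the $m-q+1$ hyperplanes that the remaining facets cut from $M_z$.

The construction works just as well with redundant inequalities and any threshold. Suppose redundant rows are added to $Q_{q,r}$ so that membership in $Q^*$ is decided by a threshold on the number of zero slacks. By Theorem 2, the enlarged system must have at least $r^k/\binom qk$ rows.

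Adding a variable is much cheaper than adding rows. It is shown in [7] that a fixed small perturbation gives no useful cut. The situation changes if the size $\lambda$ of the perturbation may vary from point to point.

**Theorem 3.** For every $Q$ and $1\le q\le n$, there is a pencil $H(x,\lambda)$ of order $m-q+2$, with one scalar auxiliary variable, such that $\{x:H(x,\lambda)\succeq0\text{ for some }\lambda\}$ is universal.

**Proof.** Choose a subspace $S\subseteq\mathbb R^n$ of dimension $n-q+1$ that meets the span of any $q-1$ rows of $D$ only in $0$. The space $W=\{w\in\mathbb R^m:wD\in S\}$ has dimension $m-q+1$.

For each set $I$ of $q$ independent rows, the span of those rows meets $S$ nontrivially. So there is $w^I\in W$, supported on $I$, with $w^ID\ne0$. Choose $\rho$ such that $\|w^I\|^2\le\rho\|w^ID\|^2$ for all $I$. Let $R$ be the set of $x$ for which some $\lambda$ satisfies
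$$\lambda\ge0,\qquad\sum_i(u_i+\lambda)w_i^2-\rho\lambda\|wD\|^2\ge0\quad\text{for all }w\in W.\tag{5}$$
This is a linear matrix inequality of order $m-q+2$, so $R$ is convex.

Let $x\in Q$ have rank less than $q$. At $\lambda=0$ the form in (5) is semidefinite. Its null vectors are supported on $Z(x)$, so they satisfy $wD=0$ by the choice of $S$. On these vectors the coefficient of $\lambda$ is $\|w\|^2$. By compactness of the unit sphere of $W$, the form is positive definite for small $\lambda>0$. Hence $x\in\operatorname{int}R$.

Let $x\in Q^*$, and choose $I\subseteq Z(x)$. Putting $w=w^I$ in (5) shows that the affine function $\sum_iu_i(w^I_i)^2$ is nonnegative on $R$. It is positive on $\operatorname{int}Q$ and zero at $x$. Hence $x\notin\operatorname{int}R$. ∎

## 8. Implementation and Examples

Let $H$ be a detecting pencil, and let $x'\in Q\setminus Q^*$ be a basic solution with edges $x'+t_j\eta_j$, $t_j\ge0$. The convexity cut is $\sum_jt_j/t_j^*\ge1$, where
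$$\frac1{t_j^*}=\max\Big\{0,\ \text{largest eigenvalue of }H(x')^{-1}\big(H(x')-H(x'+\eta_j)\big)\Big\}.$$
For a diagonal pencil this is the usual ratio test. With Theorem 3, $t_j^*$ is instead the value of a semidefinite program in $t_j$ and $\lambda$. In both cases every $t_j^*$ is positive, whether or not the tableau is degenerate.

Suppose that all vanishing $u_i$ are nonbasic. The step lengths of [7, §6] then end on the boundary of $Q$. Those from a universal set are at least as long, and they are strictly longer on every edge that leaves $Q$ at a point outside $Q^*$.⁴

*A numerical example.* In the example of [7, §8] we have $m=3$ and $q=2$. The polyhedron there is unbounded, but this does not affect the counting construction. With $W=\{w:w_1+w_2+w_3=0\}$ we obtain
$$H=\begin{pmatrix}u_1+u_3&u_3\\u_3&u_2+u_3\end{pmatrix}.$$
Along the first edge of the first optimal tableau, $u=(\frac43-\frac23t,\ t,\ 8-2t)$, and $\det H=\frac43(8+t-t^2)$. The second edge never leaves $Q$. The cut is $u_2\ge(1+\sqrt{33})/2\approx3.37$, where the cut in [7] is $u_2\ge2$.

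*Small values of $q$.* For $q=2$ and $q=3$, Theorem 1 gives $m-q+1$. Superlinear growth begins at $q=4$, where for $m=4r+1$ with $r\ge2$,
$$\frac{(m-1)^2}{96}\le N(m,4)\le\binom{m-2}2 .$$
For $q=5$, the space $W(\Gamma)$ can be identified with the equilibrium stresses of a generic bar framework in three dimensions. A point of $Q$ lies in $Q^*$ exactly when the bars joining its active constraints carry a nonzero stress.

*Exponential growth.* Take $r=3$ and $q$ even, so that $m=3q+1$. Then $\Pr(Y\ge q/2)\le2^{-q/2}\,\mathbb E\,2^Y=(8/9)^{q/2}$. Every detecting pencil therefore has order at least $(9/8)^{(m-1)/6}$. With one auxiliary variable, order $2q+3$ suffices for the same polytope.

## FOOTNOTES

¹ The characteristic zero statement used here follows from [10, Theorems 1.2 and 1.3], where $\omega$ is the sum of the variables. Bijectivity is the nonvanishing of a determinant, so it persists for generic $\omega$ and under extension of scalars to $\mathbb R$.

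² For $k=2$, Lemma 2 follows from the rigidity theory of polytopes with triangulated 2-faces; see Whiteley [21] and Kalai [8]. Step 2 is an instance of Kalai's principle that induced homology forces a positive $g$-number [9]; see also [2]. We include a proof because we need it for a sphere that is not given as the boundary of a simplicial polytope.

³ The argument adapts the lower bound of Pudlák and Sgall [13] for monotone dependency programs. It needs a semidefinite matrix for each separate constraint, which Theorem 2 does not assume.

⁴ We claim no dominance in degenerate tableaux, or over the strengthened cuts of [7, §7]. Convergence of a sequence of cuts is a separate question, studied by Sen and Sherali [18].

## BIBLIOGRAPHY

[1] Adiprasito, K. "Combinatorial Lefschetz Theorems Beyond Positivity," arXiv:1812.10454.

[2] Adiprasito, K., Nevo, E. and Samper, J. A. "A Geometric Lower Bound Theorem," *Geometric and Functional Analysis* 26 (2016).

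[3] Balas, E. "Intersection Cuts: A New Type of Cutting Planes for Integer Programming," *Operations Research* 19 (1971).

[4] Balas, E., Bowman, V. J., Glover, F. and Sommer, D. "An Intersection Cut from the Dual of the Unit Hypercube," *Operations Research* 19 (1971).

[5] Brändén, P. "Hyperbolicity Cones of Elementary Symmetric Polynomials Are Spectrahedral," *Optimization Letters* 8 (2014).

[6] Glover, F. "Convexity Cuts and Cut Search," *Operations Research* 21 (1973).

[7] Glover, F. and Klingman, D. "The Generalized Lattice Point Problem," Report CS 37, Center for Cybernetic Studies, The University of Texas, 1970; *Operations Research* 21 (1973). Section numbers refer to the report.

[8] Kalai, G. "Rigidity and the Lower Bound Theorem I," *Inventiones Mathematicae* 88 (1987).

[9] Kalai, G. "Some Aspects of the Combinatorial Theory of Convex Polytopes," in *Polytopes: Abstract, Convex and Computational*, Kluwer, 1994.

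[10] Karu, K. and Xiao, E. "On the Anisotropy Theorem of Papadakis and Petrotou," *Algebraic Combinatorics* 6 (2023); arXiv:2204.07758.

[11] Lee, C. W. "P.L.-Spheres, Convex Polytopes, and Stress," *Discrete and Computational Geometry* 15 (1996).

[12] Papadakis, S. A. and Petrotou, V. "The Characteristic 2 Anisotropicity of Simplicial Spheres," arXiv:2012.09815.

[13] Pudlák, P. and Sgall, J. "Algebraic Models of Computation and Interpolation for Algebraic Proof Systems," in *Proof Complexity and Feasible Arithmetics*, DIMACS Series 39, 1998.

[14] Ramana, M. and Goldman, A. J. "Some Geometric Results in Semidefinite Programming," *Journal of Global Optimization* 7 (1995).

[15] Renegar, J. "Hyperbolic Programs, and Their Derivative Relaxations," *Foundations of Computational Mathematics* 6 (2006).

[16] Rourke, C. P. and Sanderson, B. J. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

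[17] Sanyal, R. "On the Derivative Cones of Polyhedral Cones," *Advances in Geometry* 13 (2013); arXiv:1105.2924.

[18] Sen, S. and Sherali, H. D. "On the Convergence of Cutting Plane Algorithms for a Class of Nonconvex Mathematical Programs," *Mathematical Programming* 31 (1985).

[19] Stanley, R. P. *Combinatorics and Commutative Algebra*, second edition. Birkhäuser, 1996.

[20] Tuy, H. "Concave Programming Under Linear Constraints," *Soviet Mathematics* 5 (1964).

[21] Whiteley, W. "Infinitesimally Rigid Polyhedra I: Statics of Frameworks," *Transactions of the American Mathematical Society* 285 (1984).

[22] Young, R. D. "Hypercylindrically Deduced Cuts in Zero-One Integer Programs," *Operations Research* 19 (1971).

[23] Ziegler, G. M. *Lectures on Polytopes*. Springer, 1995.
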